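# What pairwise independent residuals reveal about a confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

The ICAN algorithm of Janzing, Peters, Mooij and Schölkopf explains two observed variables by a hidden common cause and additive noise. Its model makes the confounder and the two noise terms jointly independent, but its objective and its acceptance test involve only the three pairs. We ask what this weaker criterion identifies. We first show that it can be met: on a nonlinear curve there is a map from data points to confounder values that achieves exact pairwise independence, although joint independence is impossible. We then determine when the criterion recovers the ratio of the noise variances, on which the causal decision rests. For small noise, under regularity conditions and with nonzero mean slope, it does so if and only if the slope of the curve is not bounded away from zero. Otherwise there is a continuum of exact solutions, only one linear combination of the variances is identified, and the inferred causal direction can be reversed. One additional moment condition restores identification.

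## 1 Introduction

Additive noise models can distinguish cause from effect [Hoyer et al., 2009]. Janzing et al. [2009] carried this idea over to a hidden common cause $T$. Their model of *confounders with additive noise* (CAN) is

$$X=u(T)+N_X,\qquad Y=v(T)+N_Y, \tag{1}$$

where $\gamma=(u,v)$ is a $C^1$ curve, the noise terms are centered, and $T,N_X,N_Y$ are jointly independent. We write $Z=(X,Y)$ and $N=(N_X,N_Y)$. For invertible nonlinear mechanisms, they showed that the noise moments can be recovered in a limit of small noise. Schennach and Hu [2013] studied identification at a fixed noise level when $u$ is the identity. Gassiat et al. [2022] proved identifiability for suitably dependent signals with lighter than Gaussian tails, and Capitao-Miniconi et al. [2023] gave geometric conditions under which that theorem applies. All of this work assumes joint independence.

The algorithm proposed by Janzing et al., called ICAN, enforces something else. It fits a curve and *projects* each data point to a value $\hat T$, so as to minimize the dependence within the pairs $(\hat T,\hat N_X)$, $(\hat T,\hat N_Y)$ and $(\hat N_X,\hat N_Y)$. It accepts if all three pairs pass an independence test. For invertible mechanisms and standardized data, it then reports $X\to Y$ if $\operatorname{Var}\hat N_X/\operatorname{Var}\hat N_Y$ is very small, $Y\to X$ if this ratio is very large, and a confounder otherwise.

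**Definition 1** *A* pairwise model *is a model (1) in which $T,N_X,N_Y$ are only required to be pairwise independent. It is* projective *if $T=\tau(X,Y)$ almost surely for a Borel function $\tau$.*

Projective pairwise models are the zeros of ICAN's population objective. Do they exist, and do they give the right variance ratio? To our knowledge these questions have not been asked.

Pairwise independence is of course weaker than joint independence, and kernel tests for the latter are available [Pfister et al., 2018]. This does not settle either question. In linear independent component analysis, for instance, pairwise independence suffices [Comon, 1994]. Moreover, we will see that a projection cannot produce joint independence at all.

**Definition 2** *A pairwise model is* diffuse *if $(T,N)$ has a density that is continuous and positive on a product $I\times I_1\times I_2$ of open intervals and zero elsewhere, $\gamma'$ does not vanish on $I$, and $\gamma(I)$ is not contained in a line.*

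We prove that every diffuse model can be made projective without changing the curve or the laws of $T$, $N_X$, $N_Y$ and $Z$. The closest results we know concern measures with given marginals. Dvoretzky et al. [1951] remove randomization while preserving finitely many integrals. Gutmann et al. [1991] replace a bounded density by a two-valued one while preserving finitely many marginals. Gladkov et al. [2019] study pairwise independent triples as a transport problem and find an optimizer on the graph of bitwise addition; see also Gvozdev and Kolesnikov [2026]. Our problem has a fourth prescribed marginal, the law of $Z$, which is tied to the other three by a nonlinear curve.

Section 2 constructs the projections. Section 3 contains the main result, which says when the variance ratio is identified. It turns out that the criterion fails for uniformly monotone curves, the setting of the original identifiability argument. Section 4 gives examples, and Section 5 concludes.

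## 2 Theory of the projection step

For a function $h(t,n)$ on $\mathbb R\times\mathbb R^2$, put

$$(\mathsf Nh)(n)=\int h(t,n)\,dt,\qquad (\mathsf Zh)(z)=\int h(t,z-\gamma(t))\,dt .$$

If $h$ is the density of $(T,N)$, these are the densities of $N$ and $Z$. Call a function *balanced* if it integrates to zero over every horizontal and every vertical line of the $n$-plane. Adding a balanced function to the density of $(T,N)$ leaves the laws of $(T,N_X)$ and $(T,N_Y)$ unchanged.

Our basic observation is that on a nonlinear curve one can also alter the joint law of $N_X$ and $N_Y$ without altering the data.

**Lemma 1** *If $\gamma(I)$ is not contained in a line, there are $\theta_1,\theta_2\in C_c^\infty(I)$ with $\int\theta_i\gamma_j'=\delta_{ij}$. For a $C^1$ vector field $\Phi$ on $\mathbb R^2$, define*

$$(L\Phi)(t,n)=\sum_{i=1}^2\Big[\theta_i'(t)\,\Phi_i(n)-\theta_i(t)\,\gamma'(t)\cdot\nabla\Phi_i(n)\Big].$$

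*Then $\mathsf ZL\Phi=0$ and $\mathsf NL\Phi=-\operatorname{div}\Phi$. If the $\Phi_i$ and their first derivatives are balanced, so is $L\Phi$.*

Proof: The functions $u',v'$ are linearly independent on $I$, which gives the $\theta_i$. At $n=z-\gamma(t)$, the $i$th summand is the $t$-derivative of $\theta_i(t)\Phi_i(z-\gamma(t))$, so $\mathsf ZL\Phi=0$. Integrating over $t$ at fixed $n$ gives $-\sum_{i,j}\delta_{ij}\partial_j\Phi_i$. The last claim is immediate. □

In a pairwise model, the curve and the laws of $T,N_X,N_Y$ determine the law of $X$, the law of $Y$ and, if it exists, their covariance. On a straight line they determine more: if $u=v$, they determine the law of $X-Y$. On a nonlinear curve, no further equality constraint remains.

**Theorem 1** *Let $p$ be the density of $Z$ in a diffuse model with $I_1=I_2=\mathbb R$. Let $D\in C_c^\infty(\mathbb R^2)$ be balanced, with $\iint xyD=0$. For all small $|\delta|$, the density $p+\delta D$ arises from a diffuse model with the same curve and the same laws of $T,N_X,N_Y$.*

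*In particular, a continuous function with the same finite expectation in all these models has the form $f_1(x)+f_2(y)+cxy$.*

Proof: The function $\int_{-\infty}^x\int_{-\infty}^yD$ has compact support and integral $\iint xyD=0$. It therefore equals $\operatorname{div}K$ for a smooth, compactly supported field $K$. Take a probability density $\chi\in C_c^\infty(I)$ and put

$$h(t,n)=\chi(t)D(n+\gamma(t)),\qquad \Phi(n)=\int\chi(t)\,(\partial_1\partial_2K)(n+\gamma(t))\,dt .$$

Then $\mathsf Zh=D$ and $\mathsf Nh=\operatorname{div}\Phi$. The function $h+L\Phi$ is balanced, continuous and compactly supported in $I\times\mathbb R^2$. Its images under $\mathsf Z$ and $\mathsf N$ are $D$ and $0$. Adding a small multiple of it to the density of $(T,N)$ proves the first claim.

A function $f$ as in the second claim annihilates $\partial_1\partial_2\operatorname{div}K$ for every $K$. Hence the distribution $\partial_1\partial_2f$ is constant. □

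We now use this freedom to make $T$ a function of $Z$. Fix a diffuse model. Let $\mathcal P$ be the set of laws of $(T,Z)$ in all diffuse models with the same curve, the same intervals, and the same laws of $T,N_X,N_Y$ and $Z$. Define

$$J(\pi)=\inf_\tau\ \mathbb E_\pi\min\{1,|T-\tau(Z)|\}.$$

The infimum is the same over Borel and over continuous functions $\tau$. The following lemma is proved in the Appendix.

**Lemma 2** *For every $\pi\in\mathcal P$ and $\delta>0$, there are $\pi_\lambda\in\mathcal P$ that converge weakly to $\pi$ as $\lambda\to\infty$ and satisfy $\limsup J(\pi_\lambda)\le3\delta$.*

**Theorem 2** *For every diffuse model there is a projective pairwise model with the same curve and the same laws of $T,N_X,N_Y$ and $Z$. In contrast, a jointly independent model in which $T$ has no atoms and $N$ has a density is never projective.*

Proof: The marginals are fixed, so the weak closure $\overline{\mathcal P}$ is compact and metrizable. Its elements retain the laws of $Z$, $(T,N_X)$, $(T,N_Y)$ and $N$, since these are continuous functions of $(T,Z)$. As an infimum of continuous functionals, $J$ is upper semicontinuous. The sets $\{J<1/k\}$ are therefore open in $\overline{\mathcal P}$, and they are dense by Lemma 2. By Baire's theorem, $J$ vanishes on a dense subset. Where it vanishes, $T$ is a limit in probability of functions of $Z$, and so is itself such a function.

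For the second claim, the law of $(T,Z)$ is absolutely continuous with respect to the product of the law of $T$ and Lebesgue measure. By Fubini's theorem, every graph $\{t=\tau(z)\}$ is a null set. □

The second claim is a version of the familiar indeterminacy of factor scores [Guttman, 1955]. The combination of fast oscillations with Baire's theorem is borrowed from convex integration; see De Lellis and Székelyhidi [2009].

Theorem 2 supports the design of ICAN. If we set $\hat T_k=\tau(X_k,Y_k)$, the fitted triples are i.i.d. and all three null hypotheses are exactly true. It remains to see which other curves and noise laws pass as well.

## 3 Identifying the noise variances

Like Janzing et al., we parameterize the curve by its first coordinate and let the noise become small. Let $P_\varepsilon$ be the law of

$$X=T+\varepsilon N_X,\qquad Y=v(T)+\varepsilon N_Y, \tag{2}$$

where $T,N_X,N_Y$ are jointly independent. We assume from now on that:

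- $T$ has a continuous positive density $s$ on $\mathbb R$;
- $v$ is $C^2$ and nonlinear, $v'$ and $v''$ are bounded, and $v'\neq0$ almost everywhere;
- $N_X,N_Y$ have variances $a,b>0$ and finite fourth moments.

We do not assume that $v$ is invertible. Write $M=v'(T)$ for the slope.

**Definition 3** *Along a sequence $\varepsilon\to0$, let*

$$X=\hat T+\varepsilon\hat N_X,\qquad Y=\hat v(\hat T)+\varepsilon\hat N_Y$$

*be pairwise models for $P_\varepsilon$, all of whose ingredients may depend on $\varepsilon$. The sequence is* admissible *if the fourth moments of $\hat N_X,\hat N_Y$ are bounded, and the functions $\hat v'$ are uniformly bounded and equicontinuous on compact sets.*

Admissibility places the fitted models in the same regime as the true one: the noise is small compared with the scale on which the curve bends. It does not assume that $\hat v$ is close to $v$.

### 3.1 What is identified

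Where the slope is $m$, the vertical distance of the data from the curve has variance about $\varepsilon^2(m^2a+b)$. Janzing et al. recover the noise moments by comparing such quantities at several slopes. In a pairwise model, the conditional covariance of the noise terms given $T$ also enters. It is bounded and has mean zero, and these two facts give the following result.

**Theorem 3** *Let $(\hat a,\hat b)$ be a limit point of $(\operatorname{Var}\hat N_X,\operatorname{Var}\hat N_Y)$ along an admissible sequence.*

*(a) If $\inf|v'|=0$, then $\hat b=b$. If in addition $\mathbb EM\neq0$, then $\hat a=a$.*

*(b) If $\inf|v'|>0$, then*

$$\hat a\,\mathbb EM+\hat b\,\mathbb EM^{-1}=a\,\mathbb EM+b\,\mathbb EM^{-1}. \tag{3}$$

*(c) In either case, $(\hat a,\hat b)=(a,b)$ if*

$$\mathbb E\big[\hat v'(\hat T)\,\hat N_X\hat N_Y\big]\to0 . \tag{4}$$

Proof: Couple the true and fitted models so that they share $(X,Y)$. Then $\hat T-T=\varepsilon(N_X-\hat N_X)$. Put

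$$d=\frac{\hat v-v}{\varepsilon},\qquad \Delta=N_Y-MN_X,\qquad \hat\Delta=\hat N_Y-v'(\hat T)\hat N_X .$$

Taylor's theorem and the fourth moment bounds give

$$d(\hat T)=\Delta-\hat\Delta+O(\varepsilon)\quad\text{in }L^2. \tag{5}$$

Also,

$$d(\hat T)-d(T)=(N_X-\hat N_X)\int_0^1(\hat v'-v')\big(T+x(\hat T-T)\big)\,dx, \tag{6}$$

which is bounded in $L^4$. Thus $d(T)$ is bounded in $L^2$, so $\hat v(T)-v(T)\to0$ in $L^2$. Since $s>0$, the Arzelà–Ascoli theorem gives $\hat v'\to v'$ locally uniformly. Hence (6) tends to zero in probability, and therefore in $L^2$.

Pairwise independence gives $\mathbb E(\Delta\mid T)=0$ and $\mathbb E(\hat\Delta\mid\hat T)=0$. Multiplying (5) by $d(\hat T)$, we obtain

$$\mathbb E\,d(\hat T)^2=\mathbb E[d(T)\Delta]-\mathbb E[d(\hat T)\hat\Delta]+o(1)=o(1).$$

It follows that $\hat\Delta-\Delta\to0$ in $L^2$.

Along a subsequence realizing the limit point, $(\hat T,\hat N_X,\hat N_Y)$ converges in law to a triple $(T,A,B)$. This triple is pairwise independent, and $A,B$ are centered with variances $\hat a,\hat b$. Moreover, $(T,B-MA)$ has the law of $(T,\Delta)$. Put $\alpha=\hat a-a$, $\beta=\hat b-b$ and $\rho(T)=\mathbb E(AB\mid T)$. Comparing conditional second moments gives

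$$2M\rho(T)=M^2\alpha+\beta,\qquad\text{where}\quad \rho(T)^2\le\hat a\hat b,\quad \mathbb E\rho(T)=0. \tag{7}$$

By continuity, $|m^2\alpha+\beta|\le2|m|(\hat a\hat b)^{1/2}$ for every value $m$ of $v'$.

In case (a), letting $m\to0$ gives $\beta=0$. Then $\rho(T)=\alpha M/2$, so $\alpha\,\mathbb EM=0$. In case (b), divide (7) by $M$ and take expectations.

For (c), condition (4) gives $\mathbb E[M\rho(T)]=0$, that is, $\alpha\,\mathbb EM^2+\beta=0$. If $\inf|v'|=0$, then $\beta=0$ and hence $\alpha=0$. Otherwise $M$ has constant sign, and (3) gives

$$\alpha\,\big(\mathbb E|M|-\mathbb EM^2\;\mathbb E|M|^{-1}\big)=0 .$$

The bracket is negative by Jensen's inequality, because $M$ is not constant. Thus $\alpha=\beta=0$. □

Jointly independent models satisfy (4) automatically. So in this limit, a single scalar equation does the work of joint independence in identifying the variances.

### 3.2 What is not identified

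We now construct exact solutions along the line (3). Call a positive $C^2$ density $q$ *tame* if $|q'|+|q''|\le Cq$. Logistic and Student densities are tame. So is the convolution of any law with a tame density, however narrow that density is. A tame density satisfies $q(x+y)\le e^{C|y|}q(x)$.

Assume in this subsection that $\log s$ is Lipschitz and $\inf|v'|>0$. After reflecting $Y$ if necessary, $v$ is increasing. The idea is to move a small independent component from the noise of $X$ into its signal, and another from the signal of $Y$ into its noise. This preserves both marginals. We tune the two amounts to preserve the covariance as well, and Lemma 1 then repairs the joint law.

Divide (2) by $\varepsilon$. The signal becomes $U=T/\varepsilon$ and $V=\bar v(U)$, where $\bar v(x)=v(\varepsilon x)/\varepsilon$. Let $f,g$ be the densities of $U,V$, and $F,G$ their distribution functions. Both $\log f$ and $\log g$ have Lipschitz constant $O(\varepsilon)$. For $0\le\eta\le1/3$, define

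$$S=\tfrac12(\delta_{-1}+\delta_1)-\delta_0,\qquad \kappa_\eta=\delta_0+\eta S,\qquad \kappa_\eta^{-1}=\sum_{j\ge0}(-\eta)^jS^{*j}.$$

Let $W_\eta$ denote an independent variable with law $\kappa_\eta$. It has variance $\eta$. For $\eta,\zeta\in[0,1/3]$, put

$$\hat f=\kappa_\eta*f,\qquad \hat g=\kappa_\zeta^{-1}*g,$$

with distribution functions $\hat F,\hat G$. The new signal is $\hat U\sim\hat f$ and $\hat V=\tilde v(\hat U)$, where $\tilde v=\hat G^{-1}\circ\hat F$. In the original units, its curve is $\hat v(t)=\varepsilon\tilde v(t/\varepsilon)$.

The law $\mu_1$ of $(U+W_\eta,V)$ and the law $\mu_2$ of $(\hat U,\hat V+W_\zeta)$ both have marginals $\hat F$ and $G$. Their distribution functions fall short of the upper Fréchet bound by

$$\begin{aligned}
\Gamma_1(x,y)&=\min\{\hat F(x),G(y)\}-\mathbb E\min\{F(x-W_\eta),G(y)\},\\
\Gamma_2(x,y)&=\min\{\hat F(x),G(y)\}-\mathbb E\min\{\hat F(x),\hat G(y-W_\zeta)\}.
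\end{aligned} \tag{8}$$

In the next lemma, the positive constants $c_0,c,C$ depend only on the Lipschitz constant of $\log s$ and on bounds for $v'$, $1/v'$ and $|v''|$.

**Lemma 3** *Let $0<\varepsilon\le1$ and $(\eta+\zeta)\varepsilon\le c_0$. Then $\hat g$ is a continuous positive density, and*

$$|\hat f-f|+|\hat F-F|\le C\eta\varepsilon f,\qquad |\hat g-g|+|\hat G-G|\le C\zeta\varepsilon g, \tag{9}$$

$$|\tilde v-\bar v|+|\tilde v'-\bar v'|\le C(\eta+\zeta)\varepsilon. \tag{10}$$

*The functions $\Gamma_i$ vanish outside a strip $|y-\bar v(x)|\le C$, and*

$$0\le\Gamma_1\le C\eta f(x),\quad 0\le\Gamma_2\le C\zeta f(x),\quad \iint\Gamma_1\ge c\eta,\quad \iint\Gamma_2\ge c\zeta. \tag{11}$$

Proof: For $j\ge1$, the measure $S^{*j}$ has mass zero, total variation at most $2^j$, and support in $[-j,j]$. Therefore $|S^{*j}*g|\le2^j(e^{C\varepsilon j}-1)g$. Also $|S*G|\le C\varepsilon g$, so $|S^{*j}*G|\le C\varepsilon2^je^{C\varepsilon j}g$. If $c_0$ is small, then $2\zeta e^{C\varepsilon}\le3/4$. Summing over $j$ gives the second half of (9), and with it the positivity of $\hat g$. The first half needs only $j=1$.

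Since $\hat G\circ\tilde v=\hat F$ and $G\circ\bar v=F$, we get

$$|\hat G(\tilde v(x))-\hat G(\bar v(x))|\le C(\eta+\zeta)\varepsilon f(x).$$

Within distance one of $\bar v(x)$ we have $\hat g\ge cf(x)$. For small $c_0$, this gives the bound on $\tilde v-\bar v$. The bound on the derivatives follows from $\tilde v'=\hat f/(\hat g\circ\tilde v)$ and $\bar v'=f/(g\circ\bar v)$.

Next, note that

$$\Gamma_i(x,y)=\min\Big\{\mu_i\big((-\infty,x]\times(y,\infty)\big),\ \mu_i\big((x,\infty)\times(-\infty,y]\big)\Big\}.$$

Both $\mu_i$ are supported in a strip around the increasing curve $\bar v$. If $(x,y)$ lies outside this strip, one of the two quadrants misses it, so $\Gamma_i(x,y)=0$. Inside the strip, $g(y)$ is comparable to $f(x)$, and (8) and (9) give the upper bounds in (11).

For the lower bound, put $x_0=\bar v^{-1}(y)$ and suppose $|x-x_0|\le1/2$. The events

$$\{W_\eta=-1,\ x_0<U\le x_0+\tfrac12\},\qquad \{W_\eta=1,\ x_0-\tfrac12<U\le x_0\}$$

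place $(U+W_\eta,V)$ in the first and second quadrant above, respectively. Each has probability at least $c\eta f(x)$. Integration gives $\iint\Gamma_1\ge c\eta$. The same argument on $|y-\tilde v(x)|\le1/2$ applies to $\Gamma_2$. □

Define

$$e_t(y)=(\Gamma_2-\Gamma_1)(t,\tilde v(t)+y),\qquad w(y)=\int_{-\infty}^y\!\int e_t(y')\,dt\,dy'.$$

When second moments exist, the hypothesis $\iint\Gamma_1=\iint\Gamma_2$ below is Hoeffding's formula for equality of the covariances of $\mu_1$ and $\mu_2$.

**Lemma 4** *In the setting of Lemma 3, suppose that $N_X$ and $N_Y$ have densities $\kappa_\eta*\hat q$ and $r$, with $\hat q$ and $r$ tame, and that $\iint\Gamma_1=\iint\Gamma_2$. Let $\vartheta\in C_c^\infty(\mathbb R)$ satisfy $\int\vartheta=0$ and $\int\vartheta\hat v'\ge1/2$. If*

$$\sup_{t,y}\frac{|e_t(y)|}{f(t)}+\|w\|_\infty\,\sup\frac{|\vartheta|+|\vartheta'|}{s}\le c_1, \tag{12}$$

*then $P_\varepsilon$ has a projective pairwise model with curve $\hat v$ and with $\operatorname{Var}\hat N_X=a-\eta$, $\operatorname{Var}\hat N_Y=b+\zeta$. Here $c_1>0$ depends only on the constants of Lemma 3 and the tameness constants.*

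Proof: We work in the rescaled units, with $\gamma(t)=(t,\tilde v(t))$. Put $\hat r=\kappa_\zeta*r$ and $\pi_0=\hat f\otimes\hat q\otimes\hat r$. The true density of the data is $p=\mu_1*(\hat q\otimes r)$, whereas $\mathsf Z\pi_0=\mu_2*(\hat q\otimes r)$. As distributions, $\mu_1-\mu_2=\partial_1\partial_2(\Gamma_2-\Gamma_1)$. Hence the balanced function

$$h(t,n)=\hat q'(n_1)\,(e_t*r')(n_2)$$

satisfies $\mathsf Z(\pi_0+h)=p$.

The $e_t$ are supported in a fixed bounded interval. So is $w$, because the two integrals agree. Put

$$\Phi(n)=\big(0,\ \hat q'(n_1)\,(w*r')(n_2)\big).$$

This field and its first derivatives are balanced, and $\operatorname{div}\Phi=\mathsf Nh$. Only $\theta_2$ enters $L\Phi$, and we may take $\theta_2(t)=\varepsilon\vartheta(\varepsilon t)/\int\vartheta\hat v'$. By Lemma 1, the continuous function

$$\pi=\pi_0+h+L\Phi$$

has the same three pair marginals as $\pi_0$, and $\mathsf Z\pi=p$.

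Tameness gives

$$|h|\le C\|e_t\|_\infty\,\hat q\otimes r,\qquad |L\Phi|\le C\|w\|_\infty\,(|\theta_2|+|\theta_2'|)\,\hat q\otimes r.$$

We also have $f(t)=\varepsilon s(\varepsilon t)$, $\hat f\ge2f/3$ and $\hat r\ge2r/3$. For small $c_1$, condition (12) therefore gives $|\pi-\pi_0|\le\pi_0/2$. Thus $\pi$ is the density of a diffuse model, and Theorem 2 makes it projective. □

**Theorem 4** *Suppose that $\log s$ is Lipschitz, both noise densities are tame, and $\inf|v'|>0$. There are $\eta_0,c>0$ such that, for every $\eta\in(0,\eta_0]$ and every $\varepsilon\in(0,1]$, the law $P_\varepsilon$ has a projective pairwise model with*

$$\operatorname{Var}\hat N_X=a-\eta,\qquad \operatorname{Var}\hat N_Y=b+\zeta,\qquad c\eta\le\zeta\le\eta/c .$$

*Its curve is invertible, and $\|\hat v'-v'\|_\infty=O(\eta\varepsilon)$. The same holds with the roles of the two noise terms exchanged. The limit points of admissible sequences contain a segment of the line (3) with $(a,b)$ in its interior.*

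Proof: Let $q$ be the density of $N_X$, and put $\hat q=\kappa_\eta^{-1}*q$. For small $\eta$, summing the series gives $|\hat q^{(k)}-q^{(k)}|\le C\eta q$ for $k=0,1,2$. So $\hat q$ is a tame density, with a constant that is uniform in $\eta$.

The integral $\iint\Gamma_1$ does not depend on $\zeta$, and $\iint\Gamma_2$ is continuous in $\zeta$ by dominated convergence. By (11), they agree for some $\zeta\in[c\eta,\eta/c]$. Fix $\vartheta$ with $\int\vartheta=0$ and $\int\vartheta v'=1$. By (10), $\int\vartheta\hat v'=1+O(\eta)$. By (11), the left side of (12) is $O(\eta)$. Both estimates are uniform in $\varepsilon\le1$, so Lemma 4 applies.

Our assumptions also hold when $X$ and $Y$ are exchanged and $v(T)$ is taken as the confounder. This gives the second family, after we reparameterize the fitted curve by its first coordinate.

For fixed $\eta$, both families have bounded fourth moments, and $\hat v'\to v'$ uniformly as $\varepsilon\to0$. They are therefore admissible, and Theorem 3(b) determines the limit of $\zeta$. Varying $\eta$ fills the segment. □

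Theorems 3 and 4 together answer our question.

**Corollary 1** *Suppose that $\log s$ is Lipschitz, the noise densities are tame, and $\mathbb Ev'(T)\ne0$. Every admissible sequence of projective pairwise models recovers the variance ratio $a/b$ if and only if $\inf|v'|=0$.*

## 4 Examples

**A threshold.**
Let $T,N_X,N_Y$ be standard logistic, and let $v(t)=t+k\sin t$ with $k>0$. Then $\mathbb EM=1+k\pi/\sinh\pi>0$. By Corollary 1, the pairwise criterion recovers the variance ratio exactly when $k\ge1$. With condition (4) added, it does so for every $k>0$.

**A reversed causal decision.**
The ambiguity in Theorem 4 need not be small.

**Theorem 5** *For every $R>1$ there is a model (2), with $v$ invertible and nonlinear, that has the following properties for all small $\varepsilon$. After $X$ and $Y$ are standardized, its noise variance ratio exceeds $R$. Yet $P_\varepsilon$ has a projective pairwise model with an invertible curve and a ratio below $1/R$.*

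Thus the decision rule reads the true model as $Y\to X$, and an exact zero of the objective as $X\to Y$.

Proof: Let $s$ be logistic, let $r$ be logistic with a small variance $\sigma^2$, and set $\eta=1/4$. Give $N_X$ the density $\kappa_\eta*r$ and $N_Y$ the density $r$, so that $\hat q=r$. Let $v(t)=t+\delta\cos t$ and $\varepsilon\le\delta^2$, where $\delta\le1/2$ will be chosen after $\sigma$. The constants in Lemmas 3 and 4 do not depend on $\delta$. By symmetry, $\mathbb EM=1$ and $\mathbb EM^{-1}=1+O(\delta^2)$.

Write $m=v'(\varepsilon t)$. For bounded $y$, we have $F(t+y)=F(t)+f(t)(y+O(\varepsilon))$. By (9) and (10), both $G$ and $\hat G$ take the value $F(t)+f(t)(y/m+O(\varepsilon))$ at $\tilde v(t)+y$. Substituting into (8) gives

$$\frac{e_t(y)}{f(t)}=\frac{\zeta}{2m}\Lambda(y)-\frac\eta2\Lambda(y/m)+O(\varepsilon),\qquad \Lambda(y)=(1-|y|)_+,$$

uniformly in $t$, $y$ and $\zeta\le1/3$. Consequently,

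$$\iint(\Gamma_2-\Gamma_1)=\tfrac12\big(\zeta\,\mathbb EM^{-1}-\eta\,\mathbb EM\big)+O(\varepsilon).$$

This vanishes at some $\zeta=\eta+O(\delta^2)$. For that $\zeta$, the first term of (12) is $O(\delta)$.

With $\Lambda_1(y)=\int_{-\infty}^y\Lambda$, we have on the bounded support of $w$

$$w(y)=\frac\eta2\,\mathbb E\big[M^{-1}\Lambda_1(y)-M\Lambda_1(y/M)\big]+O(\delta^2).$$

As a function of $M$, the bracket vanishes at $1$ and has a Lipschitz derivative. Since $\mathbb E(M-1)=0$, it follows that $\|w\|_\infty=O(\delta^2)$.

Take $\vartheta=\vartheta_0/\delta$, where $\int\vartheta_0=0$ and $\int\vartheta_0(t)\sin t\,dt=-1$. Then $\int\vartheta\hat v'=1+O(\delta)$, and the second term of (12) is also $O(\delta)$. Lemma 4 therefore applies for small $\delta$.

The true ratio is $(\sigma^2+1/4)/\sigma^2$, and the fitted ratio is $\sigma^2/(\sigma^2+\zeta)$. Standardization multiplies both by $1+O(\delta)$. Choose $\sigma$ small, and then $\delta$. □

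**Gaussian noise.**
Gaussian densities are not tame. For them we obtain the same ambiguity up to an error that vanishes with the noise.

**Proposition 1** *Let the noise be Gaussian and $\inf|v'|>0$. For all small $\alpha,\beta$ with $\alpha\,\mathbb EM+\beta\,\mathbb EM^{-1}=0$, there is a pairwise independent triple $(T,A,B)$, with $A,B$ centered of variances $a+\alpha$ and $b+\beta$, such that the total variation distance between $P_\varepsilon$ and the law of $(T+\varepsilon A,\ v(T)+\varepsilon B)$ tends to zero.*

Proof: Let $\varphi_x$ be the centered normal density of variance $x$, and put $\psi_\lambda=\varphi_{\lambda a}\otimes\varphi_{\lambda b}$. Define

$$\hat q=\varphi_a+\tfrac\alpha2\varphi_{a/2}'',\qquad \hat r=\varphi_b+\tfrac\beta2\varphi_{b/2}'',$$

$$k_m=\frac{\alpha m}{2}\psi_{\lambda_1}+\frac{\beta}{2m}\psi_{\lambda_2}+\frac{\alpha\beta m}{4}\partial_2^2\psi_{1/2},\qquad \lambda_1=\frac{m^2a/2+b}{m^2a+b},\quad \lambda_2=\frac{m^2a+b/2}{m^2a+b}.$$

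The Fourier transforms of $\hat q\otimes\hat r+\partial_1\partial_2k_m$ and $\psi_1$ agree at all points $(-m\xi,\xi)$. So these two functions give $n_2-mn_1$ the same distribution.

As $m$ ranges over the slopes, $\lambda_1$ and $\lambda_2$ stay in an interval $[1/2,\lambda_*]$ with $\lambda_*<1$. By the condition on $\alpha,\beta$, we may replace each $\psi_{\lambda_i}$ in $\mathbb Ek_M$ by $\psi_{\lambda_i}-\psi_{1/2}$. The heat equation $\partial_\lambda\psi_\lambda=\frac12(a\partial_1^2+b\partial_2^2)\psi_\lambda$ then gives $\mathbb Ek_M=\operatorname{div}K$. The components of $K$ are signed mixtures, of total weight $O(|\alpha|)$, of first derivatives of the $\psi_\lambda$ with $\lambda\in[1/2,\lambda_*]$.

With $\gamma(t)=(t,v(t))$ and the $\theta_i$ of Lemma 1, put

$$\pi(t,\cdot)=s(t)\big[\hat q\otimes\hat r+\partial_1\partial_2k_{v'(t)}\big]-\sum_i\theta_i(t)\,\gamma'(t)\cdot\nabla\partial_1\partial_2K_i .$$

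Derivatives of fixed order of these $\psi_\lambda$ are uniformly $O(\psi_1)$, so $\pi>0$ for small $\alpha$. The correction terms are balanced and cancel under $\mathsf N$. Hence $\pi$ is the density of a pairwise independent triple $(T,A,B)$ with the required variances. The last term of $\pi$ is a derivative in the direction $(1,v'(t))$. It does not affect the law of $(T,B-MA)$, which is therefore that of $(T,N_Y-MN_X)$.

In the new model, $(X,(Y-v(X))/\varepsilon)$ has density

$$\int\pi\Big(x-\varepsilon n_1,\ n_1,\ y+\frac{v(x)-v(x-\varepsilon n_1)}{\varepsilon}\Big)\,dn_1 .$$

By Fatou's lemma, its lower limit is at least the density of $(T,B-MA)$. Scheffé's argument gives convergence in $L^1$. The true model has the same limit, and the change of variables is a bijection. □

## 5 Conclusion and Future Work

Pairwise independence is attainable by a projection, while joint independence is not. For small noise, the weaker criterion still identifies the variance ratio if the curve has a turning point or flattens out, provided its mean slope is nonzero. For a uniformly monotone curve it identifies only the combination (3), and exact solutions can support opposite causal conclusions. The moment condition (4) removes this ambiguity, and it involves only quantities that ICAN already fits.

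These are population results. Our projections are only shown to be measurable, and we have not studied which solution a local optimizer finds on a finite sample. Also open are the endpoints of the identified segment, the identification of $a$ when the mean slope vanishes, and an exact version of Proposition 1.

## Appendix: proof of Lemma 2

Write $\pi(t,z)$ for the density of $(T,Z)$. It is continuous and positive on the open set $\Omega=\{(t,z):t\in I,\ z-\gamma(t)\in I_1\times I_2\}$. We will divide the data plane into thin stripes and assign a short interval of confounder values to each stripe.

A smoothed lower Riemann sum gives a finite sum

$$\pi_0(t,z)=\sum_{i,j}c_{ij}\,a_i(z)\,b_j(t),\qquad c_{ij}\ge0,\quad \sum_{i,j}c_{ij}>1-\delta,$$

that is compactly supported in $\Omega$ and satisfies $\pi_0<\pi$ on $\Omega$. Here $a_i,b_j$ are smooth, compactly supported probability densities. The $a_i$ have disjoint supports, and each $b_j$ is supported in an interval of length $\delta$. We may assume that $c_i=\sum_jc_{ij}>0$.

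For each $i$, divide $\mathbb R/\mathbb Z$ into arcs of lengths $c_{ij}/c_i$. Mollify their indicator functions and multiply by $c_i$. This gives smooth periodic functions $e_{ij}\ge0$ with mean $c_{ij}$ and $\sum_je_{ij}=c_i$. Outside finitely many arcs of total length at most $\delta$, only one of them is nonzero. Let $G_{ij}$ be the periodic function of mean zero with $G_{ij}'''=e_{ij}-c_{ij}$. Then $\sum_jG_{ij}=0$.

Choose $\omega=(1,\omega_2)$ with $\omega_2\neq0$ and $\omega\cdot\gamma'\ne0$ almost everywhere on $I$. This is possible because the zero sets for different $\omega_2$ are disjoint. Put

$$\Psi(t,z)=\frac1{\omega_2\lambda^3}\sum_{i,j}a_i(z)\,b_j(t)\,G_{ij}(\lambda\omega\cdot z),\qquad h=\partial_1^2\partial_2\Psi,$$

where the derivatives act on $z$. Then $h$ is balanced, $\int h(t,z)\,dt=0$, and, uniformly,

$$h=\sum_{i,j}a_i(z)\,b_j(t)\,e_{ij}(\lambda\omega\cdot z)-\pi_0+O(1/\lambda).$$

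Adding $h$ thus preserves the laws of $Z$, $(T,N_X)$ and $(T,N_Y)$. It changes the density of $N$ by $\operatorname{div}\Phi$, where

$$\Phi(n)=\Big(\int(\partial_1\partial_2\Psi)(t,n+\gamma(t))\,dt,\ 0\Big).$$

This field is supported in a fixed compact subset of $I_1\times I_2$, and it is balanced together with its derivatives. By Lemma 1,

$$\pi_\lambda(t,z)=\pi(t,z)+h(t,z)+(L\Phi)(t,z-\gamma(t))$$

has all four prescribed marginals.

We claim that $L\Phi\to0$ uniformly. Clearly $\Phi=O(1/\lambda)$. Up to $O(1/\lambda)$, its first derivatives are fixed linear combinations of the integrals

$$\int b_j(t)\,a_i(n+\gamma(t))\,G_{ij}'''\big(\lambda\omega\cdot n+\lambda\omega\cdot\gamma(t)\big)\,dt .$$

Expand $G_{ij}'''$ in its absolutely convergent Fourier series, which has no constant term. The map $t\mapsto\omega\cdot\gamma(t)$ has nonzero derivative almost everywhere, so it sends absolutely continuous measures to absolutely continuous measures. Each term therefore tends to zero by the Riemann–Lebesgue lemma. The convergence is uniform in $n$, because the amplitudes $b_j(\cdot)\,a_i(n+\gamma(\cdot))$ form a relatively compact subset of $L^1$. This proves the claim.

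We now have

$$\pi_\lambda=(\pi-\pi_0)+\sum_{i,j}a_i(z)\,b_j(t)\,e_{ij}(\lambda\omega\cdot z)+o(1). \tag{13}$$

The error is uniform and is supported in a fixed compact subset of $\Omega$, on which $\pi-\pi_0$ has a positive minimum. Hence $\pi_\lambda\in\mathcal P$ for large $\lambda$. Averaging the periodic factors shows that $\pi_\lambda\to\pi$ weakly.

Finally, if $a_i(z)>0$ and $j$ is the only index with $e_{ij}(\lambda\omega\cdot z)\ne0$, let $\tau(z)$ be a fixed point in the support of $b_j$. Elsewhere, let $\tau(z)=0$. The first term of (13) has mass less than $\delta$. Under the second term, $|t-\tau(z)|\le\delta$ except on a set of mass at most $\delta+o(1)$. Therefore $J(\pi_\lambda)\le3\delta+o(1)$. □
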